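# SCS: multi-scale optimization with unknown Hölder smoothness and bounded errors at an optimal log-squared overhead

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper studies black-box maximization on a $K$-ary hierarchy of partitions, when every evaluation may be wrong by up to $\eta$. The objective is assumed to fall by at most $\delta(h)=c\rho^h$ on the depth-$h$ cell of one maximizer. If $\delta$ is known, regret $2\eta+\delta(H)$ can be reached in $T$ expansions, where $T$ counts the near-optimal cells of depth less than $H$. We give a deterministic algorithm that knows none of $c,\rho,\eta,H$ and needs $O_K(T\log^2T)$ expansions on every such function. The factor $\log^2T$ is optimal in the worst case, even for randomized algorithms, exact evaluations and a known Hölder constant. Algorithms that only compare values, such as SOO and SequOOL, need order $T^2$ evaluations on some instances. When the near-optimality dimension is zero, our algorithm approaches the error floor $2\eta$ at the rate obtained with known smoothness, without logarithmic loss.

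**Keywords** Global optimization · Black-box functions · Multi-scale · Unknown smoothness · Inexact evaluations · Convergence analysis

## 1 Introduction

Many objective functions can only be evaluated point by point, at a high cost and with limited accuracy. Consider the problem

$$\text{maximize } f(x)\quad\text{subject to } x\in\mathcal X,$$

where $\mathcal X\subset\mathbb R^N$ is a box and each evaluation has an arbitrary error of size at most $\eta$. A multi-scale optimization (**MSO**) algorithm grows a tree of nested cells of $\mathcal X$. After $n$ node expansions it returns a point $x(n)$, whose *regret* is

$$r(n)=f^*-f(x(n)),\qquad f^*=\max f .$$

Al-Dujaili, Suresh and Sundararajan [1] introduced this framework, building on Munos [11]. Their Theorem 1 assumes local Hölder continuity and well-shaped cells, with the size of a depth-$h$ cell measured by $\delta(h)=c\rho^h$. It gives $r(n)\le2\eta+\delta(h)$ for an explicit depth $h$ depending on $n$. The theorem has two limitations. First, it *assumes* that the algorithm spends a bounded number of expansions per near-optimal node, and does not show how to achieve this when $\delta$ is unknown. Second, once $\delta(h)<2\eta$, it gives only the rate of a uniform grid.

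With known smoothness, the cost of the classical methods [11–13] is bounded by a sum, over the scales, of counts of near-optimal cells or balls [2,4,11]. With unknown smoothness, the standard guarantees [3,6,11] require these counts to follow a single power law. Evaluation errors break that law, and so do plateaus of $f$.

This paper proposes an **MSO** algorithm without parameters, Self-Calibrating Search (**SCS**), whose cost is governed by the sum itself. Let $T$ be the number of near-optimal cells of depth less than $H$ (Definition 1). Under local smoothness with a geometric $\delta$, we prove the following.

1. **SCS** reaches regret $2\eta+\delta(H)$ after $O(T\log^2T)$ expansions. The constant depends only on the partition factor $K$ (Theorem 1).
2. If $f$ has near-optimality dimension $d\le D=\log K/\log(1/\rho)$, then $r(n)-2\eta$ is $O(e^{-\Omega(n)}+\eta n^{-1/D})$ for $d=0$. For $d>0$ it is $O\big((\log n/n)^{1/d}+\eta^{1-d/D}(\log n/n)^{1/D}\big)$ (Corollary 1). The corresponding term in [1] is at least of order $\min\{\eta,n^{-1/D}\}$.
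3. On the cube, no algorithm can replace $\log^2T$ by a factor of smaller order on all instances (Theorem 2).
4. On the cube, every algorithm that only compares values needs order $T^2$ evaluations on some instances (Theorem 3). This includes the parameter-free algorithms of [3,6,11], so the first result cannot be obtained by a better analysis of them.

Section 2 fixes the setting. Section 3 presents the algorithm and relates it to earlier ones. Section 4 proves the upper and lower bounds, Sect. 5 discusses them, and Sect. 6 concludes.

## 2 Some preliminaries

Logarithms are to base 2. We fix an infinite tree in which every node has $K\ge2$ children. A node $v$ has a cell $\mathcal X_v$, which is the union of its children's cells, and a base point $x_v\in\mathcal X_v$. The root has depth 0 and cell $\mathcal X$. Each node has a *score* $l_v$ with

$$|l_v-f(x_v)|\le\eta .$$

*Expanding* a node reveals the scores of its children and costs $K$ evaluations. The output $x(n)$ is a base point with the highest score revealed so far.

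**Assumption 1** (Local smoothness) There are $c>0$, $\rho\in(0,1)$ and a path $(v_h^*)_{h\ge0}$ from the root such that $f\ge f^*-\delta(h)$ on $\mathcal X_{v_h^*}$ for all $h$, where $\delta(t)=c\rho^t$.

This is the assumption of [3,7]. It follows from local Hölder continuity and bounded cells [1, Assumptions 1 and 2].

**Definition 1** Let $I_h(u)$ be the number of depth-$h$ cells that meet $\{f\ge f^*-u\}$. Put

$$I_h=I_h\big(2\delta(h)+2\eta\big),\qquad T(H)=\sum_{h=0}^{H-1}I_h .$$

The parent of a cell counted by $I_{h+1}$ is counted by $I_h$. Hence

$$1\le I_{h+1}\le KI_h. \tag{1}$$

**Definition 2** Put $y=f^*-\eta$. For a given $H\ge1$, a score is *good* if it is at least $y-\delta(H)$.

Once a good score has been revealed, $r(n)\le2\eta+\delta(H)$ at all later times. Assumption 1 gives

$$l_v\ge y-\delta(j)\quad\text{if $v$ equals or descends from } v_j^*. \tag{2}$$

*Remark 1* (The benchmark) Given $\delta$, **DOO** [11] expands a leaf that maximizes $l_v+\delta(h)$, where $h$ is the depth of $v$. By (2), this maximum is at least $y$. Until a good score appears, every expanded node therefore has depth $h<H$ and is counted by $I_h$. So $T(H)$ expansions suffice.

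**Definition 3** Let $D=\log K/\log(1/\rho)$. We say that $f$ has *near-optimality dimension* $d\in[0,D]$ with constant $C\ge1$ if

$$I_h(3\delta(h))\le C\rho^{-dh}\quad\text{for all }h. \tag{3}$$

*Remark 2* Condition (3) is the cell-counting notion of [3,6], and it always holds with $d=D$. Under the sphericity assumption of [1], it follows from the packing notion of dimension, with balls centred in the near-optimal set as in [11] and in the proof of [1, Lemma 1]. Indeed, let $\alpha$ be the Hölder exponent. A maximal packing of $\{f\ge f^*-3\delta(h)\}$ by balls of radius proportional to $\delta(h)^{1/\alpha}$ has $O(\rho^{-dh})$ centres. Each counted cell lies within distance $O(\delta(h)^{1/\alpha})$ of a centre, and a comparison of volumes leaves $O(1)$ cells per centre.

## 3 Self-calibrating search (SCS)

### 3.1 The procedure

A *candidate* is a function $\theta(t)=c'\rho'^{\,t}$ on $\mathbb R$, with $c'>0$ and $\rho'\in(0,1)$. It is a guess for $\delta$. A *sweep* descends the tree one depth at a time and serves all surviving candidates together.

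A candidate is discarded as too large when it asks for too many nodes. To detect candidates that are too small, observe that $v^*_{h-m}$ has $K^m$ descendants at depth $h$, all with scores at least $y-\delta(h-m)$. So a tolerance that admits fewer than $K^m$ nodes at depth $h$ should be smaller than $\delta(h-m)$.

**Algorithm 1** The sweep $S(m,s)$, for integers $m\ge1$ and $s\ge0$, with budget $B=K^{m+s}$.

Let $\Theta_0$ be the set of all candidates. Let $E_0$ consist of the root, and expand it. For $h=1,2,\dots$:

1. Let $V_h$ be the set of children of the nodes in $E_{h-1}$. For $v\in V_h$ and a candidate $\theta$, put
$$\Delta_v=\max_{v'\in V_h}l_{v'}-l_v,\qquad w_h(\theta)=\big|\{v\in V_h:\Delta_v\le\theta(h-1)\}\big| .$$
2. Let $\Theta_h'$ consist of those $\theta\in\Theta_{h-1}$ for which $\sum_{j=1}^hw_j(\theta)<B$ and $w_j(\theta)<K^m$ for all $1\le j\le h-s$.
3. If $h<m$, put $\Theta_h=\Theta_h'$. Otherwise obtain $\Theta_h$ from $\Theta'_h$ by removing every $\theta$ for which some $\theta'\in\Theta_h'$ satisfies
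$$w_h(\theta')<K^m\quad\text{and}\quad\theta(h-m)\le\theta'(h).$$
4. If $\Theta_h=\emptyset$, stop. Otherwise expand all nodes of
$$E_h=\{v\in V_h:\Delta_v\le\theta(h)\text{ for some }\theta\in\Theta_h\}.$$

Suppose that $h\ge1$ and $\Theta_h\neq\emptyset$. The finite sets $\{v\in V_h:\Delta_v\le\theta(h)\}$ are nested, so we can fix $\theta_h\in\Theta_h$ with

$$E_h=\{v\in V_h:\Delta_v\le\theta_h(h)\},\qquad 1\le|E_h|\le w_h(\theta_h)<B. \tag{4}$$

Every $w_j$ is at least 1, so also $h<B$. In particular, every sweep stops.

**Algorithm 2** **SCS** shares its time among the following threads.

- Thread 1 runs $S(m,0)$ to its end, for $m=1,2,\dots$
- Thread $2k$, $k\ge1$, runs $S(m,0)$ for $m=1,2,\dots$, halting each sweep once $E_{km-1}$ has been expanded.
- Thread $2m+1$, $m\ge1$, runs $S(m,s)$ for $s=4m,4m+1,\dots$, halting each sweep after $2^{12}mK^{m+s}$ expansions.

The $t$-th expansion of thread $i$ receives the stamp $i^2t$. Expansions are performed in increasing order of stamp, with ties broken by $i$.

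Since $\sum_i i^{-2}<2$,

$$\text{the $t$-th expansion of thread $i$ is among the first $2i^2t$ overall.} \tag{5}$$

Repeated expansions of a node are counted in $n$; storing the scores can only help. In the coordinates $(\log c',\log\rho')$, each $\Theta_h$ is a finite Boolean combination of half-planes, so it has a finite description. Only evaluations are counted as cost.

### 3.2 Related algorithms in the literature

*Known smoothness.* Bouttier et al. [4] bound the cost of the Piyavskii–Shubert method [12,13] by a sum of packing numbers, and also treat perturbed evaluations. Bachoc et al. [2] and Zhao [14] determine the instance-dependent cost of certifying a solution. These works are given the Lipschitz constant.

*Unknown smoothness.* **SOO** [11] and **SequOOL** [3] expand the best-ranked nodes of each depth. For $\eta=0$ and under (3), **SequOOL** has regret $O((\log^2n/n)^{1/d})$ if $d>0$, and $e^{-\Omega(n/\log n)}$ if $d=0$. Fiegel et al. [6] observe that a modified schedule gives $e^{-\Omega(n)}$ when $d=0$. These are the closest earlier results.

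*Borrowed ideas.* The depth-by-depth descent comes from [3]. Considering all Lipschitz constants at once is the idea of **DIRECT** [8], and several values of $\rho$ are run in parallel in [7]. A Lipschitz constant is estimated from data in [10], among other works. The time sharing is a standard device going back to Levin [9]. The new elements are Step 3 and the covering argument of Lemma 3.

## 4 Convergence analysis

### 4.1 Upper bounds

#### 4.1.1 Surviving candidates

The first lemma shows that two survivors differ by a shift in depth that varies slowly. It holds for arbitrary scores.

**Lemma 1** *In $S(m,s)$, let $\theta,\theta'\in\Theta_h$. Write $\theta(t)=\theta'(t+\varphi(t))$, where $\varphi$ is affine with slope $\sigma$. For every integer $u$ with $4m\le u\le h-s$,*

$$\varphi(0)<m,\qquad\varphi(u)>-m,\qquad-\frac{2m}u<\sigma<\frac{4m}u .$$

*Proof* Let $m\le j\le u$. By Step 2, both $w_j(\theta)$ and $w_j(\theta')$ are less than $K^m$. Neither candidate removed the other at depth $j$, so $\theta(j-m)>\theta'(j)$ and $\theta'(j-m)>\theta(j)$. As $\theta'$ is decreasing, these inequalities say that $\varphi(j-m)<m$ and $\varphi(j)>-m$. Taking $j=m$ and $j=u$ gives the first two claims, together with

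$$\sigma u=\varphi(u)-\varphi(0)>-2m,\qquad \sigma(u-2m)=\varphi(u-m)-\varphi(m)<2m .$$

Finally, $u-2m\ge u/2$. □

The next lemma shows that the true $\delta$ survives for as long as it is needed.

**Lemma 2** *Let Assumption 1 hold. Suppose that $KT(H)<K^{m+s}$ and that $KI_j<K^m$ for $0\le j<H-s$. Then in $S(m,s)$ there is a first depth $h^*$, with $1\le h^*\le H$, such that $V_{h^*}$ contains a good score. For $1\le h<h^*$ we have $\delta\in\Theta_h$ and*

$$\big|\{v\in V_h:\Delta_v\le\delta(j)\}\big|\le K^{h-j}I_j\qquad(0\le j\le h). \tag{6}$$

*Proof* We prove by induction that $\delta\in\Theta_h$, $v_h^*\in E_h$ and (6) hold as long as $V_1,\dots,V_h$ contain no good score. The first two statements hold at $h=0$. Let $h\ge1$, suppose that $V_1,\dots,V_h$ contain no good score, and assume the statements at smaller depths.

We have $v_h^*\in V_h$, and its score is at least $y-\delta(h)$. This score is not good, so $h<H$. If $v\in V_h$ and $\Delta_v\le\delta(j)$ with $j\le h$, then $l_v\ge y-2\delta(j)$. Thus $f(x_v)\ge f^*-2\delta(j)-2\eta$, and the depth-$j$ ancestor of $v$ is counted by $I_j$. This proves (6). In particular, $w_j(\delta)\le KI_{j-1}$ for $1\le j\le h$, so the hypotheses give $\delta\in\Theta_h'$.

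All scores in $V_1,\dots,V_h$ are less than $y$. By (2), a node of these sets that equals or descends from $v_j^*$ therefore has $\Delta_v\le\delta(j)$.

Suppose that some $\theta'\in\Theta'_h$ removes $\delta$ in Step 3. The node $v^*_{h-m}$ was expanded. For $h-m<i<h$, each of its descendants in $V_i$ satisfies

$$\Delta_v\le\delta(h-m)\le\theta'(h)\le\theta'(i),$$

and was expanded because $\theta'\in\Theta_i$. Hence all its $K^m$ descendants of depth $h$ lie in $V_h$. They satisfy $\Delta_v\le\theta'(h)\le\theta'(h-1)$, so $w_h(\theta')\ge K^m$, a contradiction.

Thus $\delta\in\Theta_h$, and $v_h^*\in E_h$ because $\Delta_{v_h^*}\le\delta(h)$. This completes the induction. The sweep cannot stop before a good score appears, and the absence of one forces $h<H$. □

#### 4.1.2 Bounding the cost of a sweep

Each candidate is cheap, but a sweep serves infinitely many of them. The key fact is that $O(m)$ candidates account for all the work in a dyadic range of depths.

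**Lemma 3** *In $S(m,s)$, let $q\ge\max\{8m,2s\}$ be even. The depths $h\in[q,2q)$ with $\Theta_h\ne\emptyset$ can be split into at most $56m$ intervals, such that each interval $Q$ has a candidate $\theta\in\Theta_{\max Q}$ with*

$$|E_h|\le w_h(\theta)\quad\text{for all }h\in Q.$$

*Proof* We may assume that $\Theta_q\ne\emptyset$. Fix $\theta^\circ\in\Theta_q$, and write each $\theta\in\Theta_q$ as $\theta^\circ(t+\varphi(t))$. By Lemma 1 with $h=q$ and $u=q/2$, the slope of $\varphi$ lies in $(-4m/q,\,8m/q)$, while $\varphi(0)<m$ and $\varphi(q/2)>-m$. Consequently,

$$-7m<\varphi(t)<17m\qquad(q\le t\le2q). \tag{7}$$

We choose the intervals from right to left, using the candidates $\theta_h$ of (4). Let $h_1$ be the largest depth under consideration. Given $h_i$, let $h_{i+1}$ be the largest $h\in[q,h_i)$ with

$$\theta_h(h)>\theta_{h_i}(h-1). \tag{8}$$

If there is none, put $k=i$ and $h_{k+1}=q-1$, and stop. For $h\in(h_{i+1},h_i]$, inequality (8) fails, so $|E_h|\le w_h(\theta_{h_i})$. It remains to bound $k$.

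Let $\varphi_i$ be the shift function of $\theta_{h_i}$, and put $z_i=\varphi_i(h_i)$. For $i<k$, inequality (8) and the lower bound on the slope give

$$z_{i+1}<\varphi_i(h_{i+1}-1)-1\le z_i+\frac{4m}q(h_i-h_{i+1}+1)-1\le z_i+\frac{4m}q(h_i-h_{i+1})-\frac12 .$$

Summing over $i$ and using $h_1-h_k<q$ yields $z_k\le z_1+4m-(k-1)/2$. By (7), $k-1<56m$. □

**Lemma 4** *For arbitrary scores, $S(m,0)$ makes at most $64mB\log B$ expansions, where $B=K^m$.*

*Proof* By (4), the depths less than $8m$ cost at most $8mB$. The other depths are less than $B$, so they are covered by at most $\log B$ ranges $[q,2q)$ with $q=8m\cdot2^i$. By Step 2, each interval of Lemma 3 costs less than $B$. □

The sweeps with $s>0$ handle counts $I_h$ that stay bounded up to some depth and may then grow at the full rate. Evaluation errors produce this pattern when $d=0$.

**Lemma 5** *Let Assumption 1 hold, let $1\le p\le H$, and suppose that $I_j\le C$ for $j<p$. If*

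$$K^m>3KC,\qquad s\ge4m,\qquad K^s\ge\max\{p,K^{H-p}\},$$

*then $S(m,s)$ reveals a good score within $2^{12}mB$ expansions, where $B=K^{m+s}$.*

*Proof* By (1), $T(H)\le Cp+2CK^{H-p}\le3CK^s$. Also $H-s\le p$. So Lemma 2 applies, and it suffices to bound $\sum_{h<h^*}|E_h|$.

Since $|E_h|\le\min\{K^h,B\}$, the depths $h<s+4m$ contribute at most $2B+3mB\le5mB$. The depths with $|E_h|<K^m$ contribute at most $HK^m\le(p+s)K^m\le2B$. Call the remaining depths $h<h^*$ *wide*.

We first bound the cost of a wide depth $h$. Apply Lemma 1 with $\theta=\theta_h$, $\theta'=\delta$ and $u=h-s\ge4m$. It gives

$$\varphi(h)=\varphi(u)+\sigma s>-m-s/2 .$$

Hence $\theta_h(h)\le\delta(j)$ for $j=\min\{p-1,\ h-m-\lceil s/2\rceil\}\ge0$. By (6), and because $CK<K^m$ and $s\ge4m$,

$$|E_h|\le CK^{h-p+1}+CK^{m+1+s/2}\le CK^{h-p+1}+BK^{-s/4}. \tag{9}$$

The first terms on the right sum, over $h<H$, to at most $2CK^s\le B$.

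We next count the wide depths. At most $2s$ of them are less than $2s$. The others lie in at most $\log B$ ranges $[q,2q)$ with $q=2s\cdot2^i$. In an interval $Q$ of Lemma 3, Step 2 gives $|E_h|\le w_h(\theta)<K^m$ whenever $h\le\max Q-s$. So $Q$ contains at most $s$ wide depths. With $\xi=s\log K$, the number of wide depths is thus at most

$$2s+56ms\log B\le116m\xi^2 .$$

Since $\xi^22^{-\xi/4}\le19$ for all $\xi\ge0$, the second terms in (9) sum to at most $2204mB$. The total is at most $2212mB$. □

#### 4.1.3 A convergence theorem

**Theorem 1** (Convergence of SCS) *There is a constant $A$, depending only on $K$, with the following property. Let Assumption 1 hold, let $\eta\ge0$ and $H\ge1$, and let $T\ge T(H)$. Then* **SCS** *satisfies*

$$r(n)\le2\eta+\delta(H)$$

*as soon as one of the following conditions holds.*

(a) $n\ge AT\log^2(2T)$.

(b) $n\ge A\kappa^3T\log(2T)$, *where $\kappa\ge1$ and $H\le\kappa\log(2T)$.*

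(c) $n\ge AC\log^3(2C)\,(p+K^{H-p})$, *where $1\le p\le H$ and $I_j\le C$ for all $j<p$.*

*Proof* Implied constants depend only on $K$. For (a) and (b), let $m$ be the least integer with $K^m>KT$. Then $K^m\le K^2T$ and $\log(2T)/\log K\le m\le2\log(2T)$. By Lemma 2, $S(m,0)$ reveals a good score while expanding depths less than $H$.

(a) By Lemma 4, thread 1 completes this sweep within $\sum_{j\le m}64j^2K^j\log K=O(m^2K^m)$ expansions. Now apply (5).

(b) Let $k=\lceil H/m\rceil=O(\kappa)$. By (4), thread $2k$ reveals a good score within $\sum_{j\le m}kjK^j\le2kmK^m$ expansions. By (5), this takes at most $16k^3mK^m$ expansions overall.

(c) Put $U=p+K^{H-p}$. Let $m$ and $s$ be the least integers with $K^m>3KC$ and $K^s\ge U$. Then $m=O(\log(2C))$ and $K^{m+s}=O(CU)$.

If $s\ge4m$, Lemma 5 shows that thread $2m+1$ reveals a good score within $2^{13}mK^{m+s}$ expansions, earlier sweeps included. By (5), this takes $O(m^3CU)$ expansions overall.

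If $s<4m$, then (1) gives $T(H)\le2CU$, and $\log(4CU)=O(m)$. Part (a) with $T=2CU$ gives the claim. □

**Corollary 1** *Let Assumption 1 and (3) hold. There is a constant $A'$, depending on $K,c,\rho,C,d$ but not on $\eta$, such that for all $n\ge2$* **SCS** *satisfies*

$$r(n)\le2\eta+A'\cdot\begin{cases}e^{-n/A'}+\eta\,n^{-1/D},&d=0,\\[4pt] \left(\dfrac{\log n}n\right)^{1/d}+\eta^{1-d/D}\left(\dfrac{\log n}n\right)^{1/D},&d>0.\end{cases}$$

*Proof* We always have $r(n)\le c$, so we may assume that $2\eta\le c$. Let

$$h_\eta=\min\{h:\delta(h)<2\eta\}\in[1,\infty],\qquad p=\min\{H,h_\eta\}. \tag{10}$$

For $h<p$ we have $2\delta(h)+2\eta\le3\delta(h)$, and hence $I_h\le C\rho^{-dh}$.

Let $d=0$ and put $n'=n/(2AC\log^3(2C))$. The bound $r(n)\le c$ covers the case $n'<1$. If $1\le n'<h_\eta$, apply Theorem 1(c) with $H=\lfloor n'\rfloor$, for which $\delta(H)\le c\rho^{n'-1}$. If $n'\ge h_\eta$, apply it with $H=h_\eta+\lfloor\log_Kn'\rfloor$, for which $\delta(H)\le2\eta\rho^{-1}n'^{-1/D}$.

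Let $d>0$. By (1) and $K=\rho^{-D}$, we have $T(H)=O(\rho^{(D-d)p}\rho^{-DH})$. Either $p=H$ or $\rho^p<2\eta/c$. So, for a suitable constant $A_1\ge1$, we may take

$$T=A_1\max\{\rho^{-dH},\ \eta^{D-d}\rho^{-DH}\}.$$

Then $H=O(\log(2T))$. For a large enough constant $A_2$, the condition in Theorem 1(b) holds whenever

$$\rho^H\ge\varepsilon:=\max\Big\{(A_2\log n/n)^{1/d},\ \eta^{1-d/D}(A_2\log n/n)^{1/D}\Big\}.$$

The largest such $H\ge1$ has $\delta(H)\le c\varepsilon/\rho$. If there is none, then $r(n)\le c\le c\varepsilon/\rho$. □

*Example 1* Let $f(x)=-\|x-x^*\|_\infty^\alpha$ on $[0,1]^N$ with dyadic cubes, so that $d=0$ and $D=N/\alpha$. Let $\varepsilon<\eta\le1/2$. To guarantee regret $2\eta+\varepsilon$, Theorem 1 of [1] requires order $\varepsilon^{-N/\alpha}$ expansions. **SCS** needs $O\big(\log(1/\eta)+(\eta/\varepsilon)^{N/\alpha}\big)$, without knowing $\alpha$ or $\eta$.

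### 4.2 Lower bounds

In this section $\mathcal X=[0,1]^N$, $\|\cdot\|$ is the supremum norm, and the cells are the dyadic cubes, so $K=2^N$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $N$. A cube of side $b$ meets $O(1+(b2^h)^N)$ cells of depth $h$.

An algorithm may be randomized and need not use the tree. It makes $n$ evaluations, at arbitrary points, of a function $g$ with $|g-f|\le\eta$, and it returns an arbitrary point. It is *rank-based* if its decisions depend on the observed values only through their order, ties included.

#### 4.2.1 Hidden peaks

Hiding a cone in a fixed background is a classical method; see [2,14] for recent uses. What matters here is the choice of background.

Let $\psi\ge0$ be 1-Lipschitz, $\alpha\in[1/2,1]$, $a>0$, and let $z\in\mathcal X$ satisfy $\psi(z)\le a$. The associated *peak instance* is

$$f(x)=\max\{-\psi(x),\ 2\eta+a-3\|x-z\|^\alpha\},\qquad g(x)=\max\{\eta-\psi(x),\ \eta+a-3\|x-z\|^\alpha\}.$$

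Then $|g-f|\le\eta$ and $f^*=f(z)=2\eta+a$. The function $f$ is globally $\alpha$-Hölder with constant 3, so Assumption 1 holds with $\delta(h)=3\cdot2^{-\alpha h}$. Moreover,

$$\{f\ge f^*-u\}=\{\psi\le u-2\eta-a\}\cup\{3\|x-z\|^\alpha\le u\}. \tag{11}$$

For $u\le3\delta(h)$, the second set meets $O(1)$ cells of depth $h$.

Call $\{\|x-z\|^\alpha<a\}$ the *core* and $\{3\|x-z\|^\alpha<2\eta+a\}$ the *basin* of the instance. Outside the core,

$$\psi(x)\le a+\|x-z\|\le3\|x-z\|^\alpha-a,$$

so $g$ equals the *background* $\eta-\psi$ there. Outside the basin $f\le0$, so the regret is at least $2\eta+a$.

**Lemma 6** *Consider $M$ peak instances with disjoint cores and a common background, such that no point lies in more than $M/4$ basins. For every algorithm with $n\le M/4$, there is an instance on which the regret is at least $2\eta+a$ with probability at least $1/2$. For rank-based algorithms, the backgrounds may differ if each is a strictly decreasing function of $\|x\|$.*

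*Proof* Fix the random seed. Run the algorithm on the common background, or on $-\|x\|$ in the rank-based case. The run enters at most $M/4$ cores. On an instance whose core is not entered, the algorithm makes the same queries and returns the same point. That point lies in at most $M/4$ basins. So the regret bound holds for at least $M/2$ instances, and we average over the seed. □

If $\eta=0$, each basin lies in its core, so the condition on basins holds whenever $M\ge4$.

#### 4.2.2 The factor $\log^2T$ is necessary

**Theorem 2** *For every sufficiently large $H$, there is a finite family of functions with $\eta=0$ and the following properties. Each is globally Hölder with constant 3 and an exponent $\alpha\in[1/2,1]$, and has $T(H)=O(H)$. For some $n=\Omega(H\log^2H)$, every algorithm with $n$ evaluations has regret at least $2^{-\sqrt H}$, with probability at least $1/2$, on some member.*

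By comparison, $\delta(H)\le3\cdot2^{-H/2}$, and **DOO** attains this regret in $O(H)$ expansions if it is told $\alpha$.

*Proof* Let $m=\lfloor\frac12\log_KH\rfloor$. For $0\le i<\lfloor m^2/4\rfloor$, put

$$t_i=m\Big(1+\frac1m\Big)^i,\qquad a_i=2^{-t_i},\qquad b_i=2^{m-t_i},\qquad\alpha_i=\frac{t_i}{t_i+m}.$$

Then $t_{i+1}\ge t_i+1$ and $m\le t_i\le me^{m/4}\le2^m\le\sqrt H$. We use the staircase

$$\psi(x)=\min_j\big(a_j+(\|x\|-b_j)_+\big).$$

The cubes $(b_i/2,b_i)^N$ are disjoint, and $\psi\le a_i$ on the $i$-th. A core with parameters $(a_i,\alpha_i)$ has radius $a_i^{1/\alpha_i}=4^{-m}b_i$, so the $i$-th cube holds $K^{2m-2}$ disjoint such cores. Altogether there are

$$M=\lfloor m^2/4\rfloor K^{2m-2}=\Omega(H\log^2H)$$

instances. Since $a_i\ge2^{-\sqrt H}$, Lemma 6 gives the regret bound.

It remains to bound $T(H)$ for an instance with index $i$. Put $u=2\delta(h)=6\cdot2^{-\alpha_ih}$. For any $j$, the inequality $a_j\le u$ implies

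$$h\le t_j+m\,t_j/t_i+6. \tag{12}$$

The first set in (11) is empty unless $a_i\le u$, so only depths $h\le t_i+m+6$ matter. At such a depth, this set lies in a cube of side $u+\max\{b_j:a_j\le u\}$. The number of cells it meets is therefore

$$O\Big(1+(u2^h)^N+\sum_{j:\,a_j\le u}(b_j2^h)^N\Big).$$

We sum the terms over these depths.

- We have $u2^h=6\cdot2^{(1-\alpha_i)h}\le48\cdot2^m$, and there are $O(2^m)$ depths. The terms $(u2^h)^N$ contribute $O(K^{2m})$.
- An index $j\ge i$ contributes a geometric sum, which is $O(K^{2m+t_i-t_j})=O(K^{2m}2^{-(j-i)})$.
- By (12), an index $j=i-k<i$ contributes $O(K^{2m-m(1-t_j/t_i)})$. Since $t_i/t_j\ge1+k/m$,
$$m\Big(1-\frac{t_j}{t_i}\Big)\ge\frac{mk}{m+k}\ge\frac{\min\{k,m\}}2 .$$
Moreover, $\sum_{1\le k\le m^2}2^{-\min\{k,m\}/2}=O(1)$.

Hence $T(H)=O(H+K^{2m})=O(H)$. □

*Remark 3* The logarithm in Theorem 1(b) is also necessary. Take $\psi=\|x\|$ and $\eta=0$. For each integer $t\in[m,2m]$, take $a=2^{-t}$ and $\alpha=t/(t+m)$, and place $K^{m-2}$ disjoint cores in $(a/2,a)^N$. For $H=t+m+4=O(m)$, we have $\delta(H)<a$. By (11) and $1-\alpha\ge1/3$, we also have $T(H)=O(\sum_{h<H}K^{(1-\alpha)h})=O(K^m)$. Lemma 6 shows that $\Omega(mK^m)$ evaluations are needed.

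#### 4.2.3 Rank-based algorithms

**Theorem 3** *Let $J=K^m$ with $m\ge4$. There are two families of 3-Lipschitz instances, with $\delta(h)=3\cdot2^{-h}$, such that the following holds for every rank-based algorithm making $n\le J^2/(4K^2)$ evaluations.*

(a) *In the first family, $\eta=0$ and $T(H)=O(H+J)$ for all $H$. On some member, the algorithm has regret at least $2^{-2J}$ with probability at least $1/2$.*

(b) *In the second family, (3) holds with $d=0$ and $C=O(1)$. Each member has its own $\eta>0$ and $H$, with $T(H)=O(J)$, and* **SCS** *reaches regret $2\eta+\delta(H)$ in $O(J)$ expansions. On some member, the algorithm has a larger regret with probability at least $1/2$.*

*Proof* Take $\alpha=1$. For $1\le j\le J$, put

$$a_j=2^{-j-m},\qquad\psi_j(x)=\max\{a_j\|x\|,\ \|x\|-2^{-j}\}.$$

Each $\psi_j$ is 1-Lipschitz and strictly increasing in $\|x\|$. On the cube $(2^{-j-1},2^{-j})^N$ we have $\psi_j\le a_j$, and this cube holds $K^{m-2}$ disjoint cores of radius $a_j$. This gives $M=J^2/K^2$ instances.

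(a) Take $\eta=0$. Lemma 6 applies, and $a_j\ge2^{-2J}$. For $u=2\delta(h)$, the first set in (11) is empty if $h>j+m+2$. Otherwise it lies in $\{\|x\|\le u+2^{-j}\}$ and meets $O(1+K^{h-j})$ cells. Thus $T(H)=O(H+K^m)$.

(b) For index $j$, take $\eta=2^{-j-2}$ and $H=j+m+2$, so that $\delta(H)<a_j$. A basin has radius at most $2^{-j-2}$, and hence lies in $\{2^{-j-2}<\|x\|<2^{-j+1}\}$. A point therefore belongs to basins of at most three indices, that is, to at most $3M/J\le M/4$ basins. Lemma 6 gives the lower bound.

For $u=3\delta(h)$, the first set in (11) is empty unless $u\ge2^{-j-1}$. In that case it lies in $\{\|x\|\le3u\}$. This proves (3) with $d=0$ and $C=O(1)$. In (10) we have $p=j+3$, so $p+K^{H-p}\le3J$. Now (1) gives $T(H)=O(J)$, and Theorem 1(c) gives the bound for **SCS**. □

In part (a), take a budget $n$ of order $J^2$. Every rank-based algorithm then has worst-case regret at least $2^{-O(\sqrt n)}$ on the family. By Theorem 1(a), **SCS** has regret $2^{-\Omega(n/\log^2n)}$ on every member.

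#### 4.2.4 Known parameters

The last result shows that, for Lipschitz functions, the costs behind Corollary 1 are optimal up to a constant when $d=0$, and up to the logarithm when $d>0$.

**Proposition 1** *Let $\delta(h)=3\cdot2^{-h}$ and $d\in[0,N]$, and let $\eta$ and $H$ be such that $p\ge10$ in (10). Suppose that an algorithm, which may know these parameters, has regret at most $2\eta+\delta(H)$ with probability greater than $1/2$ on every 3-Lipschitz instance with errors at most $\eta$ that satisfies (3) with a suitable $C=O(1)$. Then $n=\Omega(2^{dp}K^{H-p}+p)$.*

*Proof* Take $\alpha=1$, $a=4\cdot2^{-H}>\delta(H)$, $b=\min\{1,2^{7-p+dp/N}\}$ and $\psi=(\|x\|-b)_+$. Let $z$ range over $(2a\mathbb Z)^N\cap[0,b]^N$. The cores are disjoint, and

$$M\ge(b/2a)^N=\Omega(2^{dp}K^{H-p}).$$

Since $2\eta\le\delta(p-1)=6\cdot2^{-p}$, the basins have radius at most $4\cdot2^{-p}$. As $b\ge2^{7-p}$, a point lies in at most $(8\cdot2^{-p}/a)^N\le M/4$ of them.

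Next, $2\eta+a>\delta(p)$. So for $u=3\delta(h)$, the first set in (11) is empty unless $h\le p+1$. In that case it meets $O(1+2^{dp}K^{h-p})=O(2^{dh})$ cells. Thus (3) holds, and Lemma 6 gives the first term.

For the second term, use exact evaluations, $\psi=\|x\|/4$, $z_j=(2^{-j},0,\dots,0)$ and $a_j=2^{-j-2}$, for $1\le j\le p-6$. The cores are disjoint, and (3) holds with $d=0$ by (11). Also $a_j\ge16\cdot2^{-p}>2\eta+\delta(H)$. Lemma 6 gives $n>(p-6)/4$. □

## 5 Discussion

Table 1 collects the bounds.

**Table 1** Cost of reaching regret $2\eta+\varepsilon$, with $\varepsilon=\delta(H)$, under Assumption 1. The last column assumes $d=0$ and $\varepsilon<\eta\le1/2$, and treats $K,c,\rho,C$ as constants.

| Method | Requires | General instance | $d=0$, $\varepsilon<\eta$ |
|---|---|---|---|
| [1, Theorem 1] | sphericity, bounded waste per near-optimal node, minimal depth | not covered | $O(\varepsilon^{-D})$ |
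| **DOO** (Remark 1) | knowledge of $c,\rho$ | at most $T$ | $O(\log\frac1\eta+(\eta/\varepsilon)^D)$ |
| Any rank-based algorithm | | $\Omega(T^2)$ in the worst case | $\Omega(T^2)$ in the worst case over $\eta,\varepsilon$ |
| **SCS** | no parameters | $O(T\log^2T)$, worst-case optimal | $O(\log\frac1\eta+(\eta/\varepsilon)^D)$ |

The two logarithms have the same origin in the upper and lower bounds. There are about $\log T$ dyadic ranges of depth. In each range, about $\log T$ candidates can remain plausible while each demands its own $T$ expansions.

The scope of the results is limited in four ways.

1. The benchmark $T$ counts cells that meet a near-optimal set. A particular run of **DOO** may cost less.
2. For $\eta=0$ and $d=0$, the exponential rate in Corollary 1 was already observed in [6]. What is new for $d=0$ is the bound with evaluation errors.
3. The proofs use the geometric form of $\delta$, through the affine shifts of Lemma 1. They do not cover an arbitrary decreasing sequence.
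4. The constants are large, and no claim is made about practical performance.

## 6 Conclusions

The convergence theorem of [1] assumes that the work per near-optimal node is bounded. Under local smoothness with a geometric $\delta$, **SCS** achieves $O(\log^2T)$ expansions per near-optimal cell without knowing the smoothness or the error level. Under a near-optimality dimension $d<D$, it also approaches the error floor with a bound that shrinks with $\eta$, unlike the grid bound. The log-squared factor cannot be improved in the worst case, and no algorithm that only ranks its evaluations can attain it.
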